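# Complexity Penalised M-Estimation: A Short Proof for the Shooting Algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords and Phrases:** Potts model, segmentation, regularisation path, parametric optimisation, Eisner–Severance method

**Mathematical Subject Classification:** 90C31, 90C39, 62G08, 68W40

## Abstract

The shooting algorithm of Friedrich, Kempe, Liebscher and Winkler finds the $m$ linear pieces of a minimum of finitely many lines on an interval, given a routine which returns a lowermost line at any prescribed point. We give a short proof of their theorem that, in exact arithmetic, $O(m)$ calls of the routine suffice. Correctness and cost are both read off from one chain of interlacing points. The argument allows arbitrary tie-breaking and gives the bound $4m+1$, which is attained for infinitely many $m$. For a time series of length $n$ with additive interval costs available in constant time, it yields optimal partitions for all penalty parameters in time $O(n^2m)$.

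## 1 Introduction

This note is about computing a complexity penalised estimate for every value of the penalty parameter at once. Least squares segmentation is the standard example. For data $y\in\mathbb R^n$ and $\gamma\ge0$, one looks for a partition $\mathcal P$ of $\{1,\dots,n\}$ into intervals which minimises

$$\gamma(|\mathcal P|-1)+\sum_{I\in\mathcal P}\sum_{i\in I}(y_i-\bar y_I)^2, \tag{1}$$

where $\bar y_I$ is the mean of the data on $I$. As $\gamma$ varies, each partition traces out a straight line. Dynamic programming finds a lowermost line for one $\gamma$, and the task is to recover the whole lower envelope from few such computations.

F. Friedrich et al. (2005) do this by *shooting*: intersect two known lines, solve the problem at the intersection point, and recurse if a lower line turns up. Their main result, Theorem 3 with Corollary 2 in [5], says that the cost is proportional to the number $m$ of pieces of the envelope. We prove both statements in their full generality, as Theorem 2 and Corollary 1 below.

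The recursion has a longer history. It is the method of M. Eisner and D. Severance (1976) in parametric optimisation, and the dichotomic search of Y. Aneja and K. Nair (1979). A refined analysis is due to D. Gusfield (1980). The familiar count charges each call either to a newly found piece or to a confirmed corner. For $m\ge2$ it gives $2m-1$ calls, provided that every returned line carries a piece of the envelope. The theorem in [5] has no such proviso, so lines which touch the envelope only at a corner must be accounted for as well.

F. Bökler et al. (2016) discuss such non-extreme answers, and obtain a linear bound through the facets of the associated polyhedron. L. Nemesch et al. (2026) use polyhedral methods for a relative of the algorithm with several parameters. For change point problems, K. Haynes et al. (2014) bound the number of calls by induction on the difference of the integer slopes at the two ends, a quantity which can be much larger than $m$. The argument in [5] first establishes the shape of the envelope and the monotonicity of its slopes, and then follows nested intervals of slopes.

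The proof below needs no prior description of the envelope, no ordering of slopes, and no distinction between kinds of returned lines. We observe that *the points which the recursion reports interlace with the points at which it branches*. Consecutive reported points share a lowermost line, so nothing is missed. The branching points are distinct, so nothing is reported more than twice, and this bounds the running time.

The algorithm, the subdivision of the parameter interval and the elementary Lemma 1 all belong to the earlier work. What we offer is the deduction of the entire theorem from the interlacing. For the papers up to 1980 we rely on the survey by L. Nemesch et al. (2025), and we have not compared the original proofs line by line.

Section 2 fixes the setting, and Section 3 recalls the solution for a single parameter. The proof is in Section 4. Section 5 shows that its bound is attained.

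## 2 The Minimisation Problem

Let $T=\{1,\dots,n\}$, and let $\mathfrak P$ be the set of partitions of $T$ into discrete intervals. Each interval $I$ comes with a class $\mathcal F_I$ of functions on $I$, and with a real loss $d_I(y_I,\mu_I)$ for fitting $\mu_I\in\mathcal F_I$ to the data on $I$. We want to minimise

$$\gamma(|\mathcal P|-1)+\sum_{I\in\mathcal P}d_I(y_I,\mu_I)$$

over $\mathcal P\in\mathfrak P$ and the fits $\mu_I$. Throughout, arithmetic operations and comparisons of real numbers are exact and cost one step.

**Hypothesis 1** *Each $d_I(y_I,\cdot)$ has a minimiser $\mu_I^*$, and the minimal value $d_I^*$ is available in $O(1)$ steps.*

As in [5], tables which provide the $d_I^*$ count as input. The fits on different intervals can be chosen independently. It therefore suffices to minimise

$$\tilde H_\gamma(\mathcal P)=\gamma(|\mathcal P|-1)+\sum_{I\in\mathcal P}d_I^* \tag{2}$$

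and to use $\mu_I^*$ on each interval of an optimal partition.

**Example 1** In (1) we have $d_I^*=\sum_{i\in I}y_i^2-|I|^{-1}(\sum_{i\in I}y_i)^2$. Hypothesis 1 holds once the cumulative sums of $y_i$ and $y_i^2$ are stored.

## 3 The Algorithm for One Parameter

This section is classical, see R. Bellman (1961), B. Jackson et al. (2005) and Theorem 2 in [5]. We include it to keep the note self-contained.

**Algorithm 1** Put $B(0)=-\gamma$. For $r=1,\dots,n$ compute

$$B(r)=\min_{0\le l<r}\big(B(l)+\gamma+d^*_{\{l+1,\dots,r\}}\big)$$

and store a minimising index $p_r$. Then, starting from $r=n$, output $\{p_r+1,\dots,r\}$ and replace $r$ by $p_r$, until $r=0$.

**Theorem 1** *Under Hypothesis 1, Algorithm 1 finds a minimiser of (2) in time $O(n^2)$ and space $O(n)$. If each value $\mu_I^*(i)$ is available in $O(n)$ steps, the fitted signal is also obtained in time $O(n^2)$.*

*Proof.* A partition of $\{1,\dots,r\}$ consists of a last interval $\{l+1,\dots,r\}$ and an arbitrary partition of $\{1,\dots,l\}$. The last interval adds $\gamma+d^*_{\{l+1,\dots,r\}}$ to the cost (2), and the empty partition costs $-\gamma$. By induction, $B(r)$ is the least cost on $\{1,\dots,r\}$, and the stored indices lead to a partition attaining it. The algorithm examines $O(n^2)$ pairs $(l,r)$ and keeps two arrays of length $O(n)$. The signal requires $n$ evaluations. □

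## 4 The Shooting Algorithm

Let $\Lambda$ be a finite nonempty set of affine functions on $\mathbb R$, called *lines*. A line $f\in\Lambda$ is *lowermost* at $s$ if $f(s)\le g(s)$ for all $g\in\Lambda$. We call $s$ a *tie* if at least two lines are lowermost there. Different lines meet at most once, so there are finitely many ties. Given real numbers $L<R$, we want to compute the list

$$L=\gamma_0<\gamma_1<\dots<\gamma_m=R \tag{3}$$

formed by $L$, $R$ and the ties between them.

**Lemma 1** *A line $f$ which is lowermost at two points $u<v$ is the only lowermost line at every point of $(u,v)$.*

*Proof.* For any other line $g$, the affine function $g-f$ is nonnegative at $u$ and $v$ and does not vanish at both. Hence it is positive on $(u,v)$. □

We have access to $\Lambda$ through a routine `GetLine(s)`, which returns the slope and intercept of some line lowermost at $s$. At a tie its choice is arbitrary. The instruction `Append(q, f)` adds $q$ to the output list with the label $f$, unless $q$ is already the last entry.

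**Procedure** `Shoot(f, g)`

```
q ← the point where f and g meet
h ← GetLine(q)
if h(q) = f(q) then Append(q, f)        (* the call reports q *)
else Shoot(f, h); Shoot(h, g)           (* the call branches at q *)
```

**Algorithm 2**

```
start the list with L
f ← GetLine(L); g ← GetLine(R)
if f ≠ g then Shoot(f, g)
Append(R, g)
```

**Theorem 2** *Suppose that* `GetLine` *takes at most $N$ steps at each point of $[L,R]$. Then Algorithm 2 terminates with the list (3), and for $1\le i\le m$ the label of $\gamma_i$ is the only lowermost line on $(\gamma_{i-1},\gamma_i)$. The algorithm calls* `GetLine` *at most $4m+1$ times and takes at most $cNm$ steps, where $c$ is an absolute constant.*

*Proof.* If the two initial lines coincide, Lemma 1 gives the result. Assume that they differ.

*The recursion subdivides $[L,R]$.* For a call `Shoot(f, g)`, let $l$ and $r$ be the points at which `GetLine` delivered $f$ and $g$. We claim that $l<r$ and $f\ne g$. This is true for the first call. Whenever it is true, the inequalities $f(l)\le g(l)$ and $f(r)\ge g(r)$ show that $q$ is well defined and lies in $[l,r]$. If the call branches, neither $f$ nor $g$ is lowermost at $q$. Then $q\notin\{l,r\}$ and $h\notin\{f,g\}$, so the claim passes to both subcalls, whose intervals are $[l,q]$ and $[q,r]$. Thus every branching cuts $[L,R]$ at a new point. There are only finitely many points where two lines meet, so the recursion terminates.

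*The output is correct.* Let $L=s_0<s_1<\dots<s_t=R$ be the final subdivision, and let $f_j$ be the line obtained when $s_j$ was introduced. The reporting calls have the arguments $(f_{j-1},f_j)$, $j=1,\dots,t$, in this order. Let $q_j$ be the point reported by the $j$-th of them, and put $q_0=L$ and $q_{t+1}=R$. Then

$$q_0=s_0\le q_1\le s_1\le q_2\le\dots\le q_t\le s_t=q_{t+1}. \tag{4}$$

For $1\le j\le t$, the different lines $f_{j-1}$ and $f_j$ are both lowermost at $q_j$, so $q_j$ is a tie. For $0\le j\le t$, the line $f_j$ is lowermost at $q_j$ and $q_{j+1}$, so by Lemma 1 it is the only lowermost line strictly between them. Hence no tie is missed. The output, which is $q_0,\dots,q_{t+1}$ without repetitions, is the list (3) with the asserted labels.

*The count.* By (4),

$$q_j\le s_j<s_{j+1}\le q_{j+2},\qquad 0\le j<t.$$

So none of the $m+1$ values in (3) occurs more than twice among $q_0,\dots,q_{t+1}$, and therefore $t\le2m$. There is one call of `GetLine` for each of $s_0,\dots,s_t$ and one for each of $q_1,\dots,q_t$. This makes $2t+1\le4m+1$ calls, each accompanied by a bounded number of other steps. □

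**Remark 1** Theorem 2 contains Theorem 3 of [5], whose $M$ is our $m$. There the list is specified by two properties: the lowermost line is unique and constant between consecutive entries, and it changes across each interior entry. Theorem 2 and Lemma 1 show that (3) has these properties. No other list has them, since the first forces all ties in $(L,R)$ into the list and the second excludes all other interior points. Thus the existence of the list, proved beforehand in [5], is here a by-product.

Algorithm 2 makes the same calls as the algorithm in [5]. The initial test there compares slopes. This is equivalent to ours, because the upper of two parallel lines is nowhere lowermost. We have added the labels and made the suppression of repeated entries explicit, see Section 5.

We return to the segmentation problem. Let $\Lambda$ be the set of functions $\gamma\mapsto\tilde H_\gamma(\mathcal P)$, $\mathcal P\in\mathfrak P$, with equal functions counted once. Keeping only the lowest line of each slope, as in [5], gives the same lowermost lines. Let $\gamma_1<\dots<\gamma_{m(y)-1}$ be the positive ties, and put $\gamma_0=0$ and $\gamma_{m(y)}=\infty$.

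For finite $\gamma$, let `GetLine` run Algorithm 1 and return the line of the partition found. For $\gamma=\infty$, let it return the line of $\{T\}$.

**Corollary 1** *Under Hypothesis 1, Algorithm 2 with $L=0$ and $R=\infty$ computes $\gamma_0,\dots,\gamma_{m(y)}$. If each returned line is stored with its partition, it also provides, for each $i\ge1$, a partition minimising (2) for all real $\gamma\in[\gamma_{i-1},\gamma_i]$. It needs time $O(n^2m(y))$ and space $O(n\,m(y))$.*

*Proof.* The line of $\{T\}$ has slope zero and all others have positive slope. So it is the only lowermost line on $[R_0,\infty)$ for some $R_0>0$. The run with $R=\infty$ is therefore the run with $R=R_0$, except for the value of the last entry. Theorem 2 applies, with $N=O(n^2)$ by Theorem 1. By continuity, each label remains lowermost at the finite ends of its interval. Storage is needed for at most $4m(y)+1$ partitions, a recursion stack of depth $O(m(y))$, and the $O(n)$ workspace of Algorithm 1. □

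## 5 Degenerate Ties

Lines which are lowermost at a single point occur already for least squares.

**Example 2** Take $y=(0,1,10,11)$ in (1). The best partitions with one, two, three and four intervals have the lines $101$, $\gamma+1$, $2\gamma+\frac12$ and $3\gamma$. The third is lowermost only at $\gamma=\frac12$.

For general sets of lines, such answers can exhaust the bound of Theorem 2.

**Example 3** Let $m$ be a power of two, $L=0$ and $R=m$. Let $\Lambda$ consist of the affine functions

$$\varphi_i(s)=(s-i)^2-s^2\quad(0\le i\le m),\qquad \psi_i(s)=(s-i+1)(s-i)-s^2\quad(1\le i\le m).$$

The common term $-s^2$ does not affect comparisons. The signs of the remaining terms show that $\psi_i$ alone is lowermost on $(i-1,i)$, and that $\varphi_i$ is lowermost in $[0,m]$ exactly at $i$. Thus (3) is the list $0,1,\dots,m$.

Let `GetLine` return $\varphi_i$ at the integer $i$. Two different lines $\varphi_i$ and $\varphi_j$ meet at $(i+j)/2$, where neither is lowermost. The recursion therefore bisects $[0,m]$ until it has branched at every multiple of $\frac12$ in $(0,m)$. This gives $t=2m$ and exactly $4m+1$ calls.

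**Remark 2** For $m=2$ this run branches at the tie $1$ and reports $0,1,1,2$. So a branching point can be a tie, contrary to a statement in the proof of Theorem 3 in [5], and the list produced there must be read with repetitions removed. The example also shows that the general bound $3m-2$ quoted in [9] does not apply to the recursion in the present form, which may call `GetLine` several times at the same point.

## References

[1] Y. P. Aneja and K. P. K. Nair. Bicriteria transportation problem. *Management Science*, 25(1):73–78, 1979.

[2] R. Bellman. On the approximation of curves by line segments using dynamic programming. *Comm. ACM*, 4(6):284, 1961.

[3] F. Bökler, M. Ehrgott, C. Morris, and P. Mutzel. Output-sensitive complexity of multiobjective combinatorial optimization. arXiv:1610.07204, 2016.

[4] M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *J. ACM*, 23(4):619–635, 1976.

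[5] F. Friedrich, A. Kempe, V. Liebscher, and G. Winkler. Complexity penalised M-estimation: Fast computation. Preprint, November 28, 2005.

[6] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

[7] K. Haynes, I. A. Eckley, and P. Fearnhead. Efficient penalty search for multiple changepoint problems. arXiv:1412.3617, 2014.

[8] B. Jackson, J. D. Scargle, et al. An algorithm for optimal partitioning of data on an interval. *IEEE Signal Processing Letters*, 12(2):105–108, 2005.

[9] L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544, 2025.

[10] L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann. An adaptive algorithm for the approximation of general linear-parametric optimization problems. arXiv:2606.17552, 2026.
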